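# The Price of Confidence in Learning under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

We determine how many examples it takes to raise the confidence of a learning algorithm when the distribution is fixed and known and the labels are binary and noise-free. Suppose that $m$ examples give error $\varepsilon$ with probability $2/3$, and let $L=\log(1/\delta)$. We show that
$$O\Big(\min\big\{mL,\; m+L/\varepsilon+\sqrt{mL\log(1/\varepsilon)/\varepsilon}\,\big\}\Big)$$
examples give error $4\varepsilon$ with probability $1-\delta$. For each choice of the parameters we construct a class under the uniform distribution for which this bound is optimal up to a constant factor. Thus the additive cost $O(m+L/\varepsilon)$ of the distribution-free model can fail, and the largest factor by which it fails is of order $\sqrt{\log(1/\varepsilon)}$. The savings over repetition have a price in time. A black-box procedure that calls the given algorithm $m^{O(1)}$ times needs $\Omega(mL)$ examples, so among such procedures that of Haussler, Kearns, Littlestone, and Warmuth is optimal at constant accuracy. If one-way functions exist, then for every $\beta>0$ there is a class on which all polynomial-time algorithms need $\Omega(mL^{1-\beta})$ examples at $\delta=2^{-n}$, where $n$ is the number of attributes.

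## 1. INTRODUCTION

In the model of Valiant (1984), a learning algorithm must find a hypothesis of error at most $\varepsilon$, and it is allowed to fail with probability $\delta$. Haussler, Kearns, Littlestone, and Warmuth (1991), cited below as HKLW, proved that fixing $\delta$ does not change which classes are polynomially learnable. Their procedure (their Lemma 3.4) runs a constant-confidence algorithm on $O(L)$ independent samples, where $L=\log(1/\delta)$, and tests the resulting hypotheses. If the given algorithm uses $m$ examples, the new one uses $O(mL+L/\varepsilon)$. They point out that this argument also applies when the distribution on the examples is fixed. We ask how much of the factor $L$ is necessary.

In the distribution-free model none of it is. The cost of confidence there is an additive $L/\varepsilon$; see Hanneke (2016) for optimal sample size, and Aden-Ali *et al.* (2023) and Dughmi *et al.* (2025) for general conversions. For a fixed distribution less has been known. The covering bounds of Benedek and Itai (1991) imply that $O((m+L)/\varepsilon)$ examples suffice for error $O(\varepsilon)$. Bshouty *et al.* (2009) give sharper bounds in terms of the doubling dimension of the class, rather than in terms of $m$. The best general bound in terms of $m$ that we know of is therefore the smaller of the HKLW bound and $O((m+L)/\varepsilon)$.

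After the definitions of Section 2, we find the worst-case cost up to a constant factor in Section 3. It is
$$\Gamma(m,\varepsilon,\delta)=\min\Big\{mL,\; m+\frac L\varepsilon+\sqrt{\frac{mL\log(1/\varepsilon)}{\varepsilon}}\Big\}.$$
For example, when $L=1/\varepsilon$ and $m=\varepsilon^{-2}$, both earlier bounds are of order $\varepsilon^{-3}$, while $\Gamma$ is of order $\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$. The square-root term is forced by a class in which rare positive examples each carry about $\log(1/\varepsilon)$ bits. An unlucky sample misses all of them.

The matching algorithm repairs an unlucky sample. It mixes real examples with a few fresh points whose labels it guesses. Guessing labels and then testing is an idea found in Benedek and Itai (1991) and Hopkins *et al.* (2022), where all the labels are guessed. To show that few guesses suffice we prove a reverse hypercontractive inequality, in the manner of Borell (1982) and Mossel *et al.* (2013), whose tensorization argument we follow. When a fraction $1/q$ of the positions is redrawn, the usual inequality has exponents of order $1/q$. We obtain exponents of order $1/\log q$ by keeping a constant number of candidates for each position. In this respect the inequality resembles the control by several points of Talagrand (1995).

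In Section 4 we count the calls made to the given algorithm. At constant accuracy we determine the trade-off between examples and calls for black-box procedures. With $m^{O(1)}$ calls, the $mL$ examples of HKLW are necessary up to a constant factor. We also prove a slightly weaker bound against all polynomial-time algorithms, assuming one-way functions and adapting a construction of Decatur *et al.* (1999). Section 5 records a short proof of the distribution-free additive bound, for which we claim no novelty, and states the resulting separation between the two models.

## 2. MODELS OF LEARNING WITH HIGH CONFIDENCE

### 2.1. Learners and Sample Size

Let $X$ be a domain with a probability distribution $D$. Concepts and hypotheses are subsets of $X$, and all sets and maps are assumed measurable. An *example* of a concept $c$ is a point drawn from $D$ with a label stating whether it lies in $c$. The *error* of a hypothesis $h$ is $D(h\,\Delta\,c)$.

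**Definition 2.1.** Let $C$ be a concept class and $H$ a hypothesis space. An *$(\varepsilon,\delta)$-learner for $C$ by $H$ under $D$ with $m$ examples* is a randomized map $A$ from labeled sequences of length $m$ to $H$ with the following property. For each $c\in C$, on $m$ independent examples of $c$, its output has error at most $\varepsilon$ with probability at least $1-\delta$.

The learner may depend on $D$, so unlabeled points cost nothing. It returns some member of $H$ on every input, including incorrectly labeled ones. We say that $C$ is *identified by $m$ examples* if it has a $(0,1/3)$-learner by $C$ with $m$ examples.

Logarithms written $\log$ are binary. Throughout we assume
$$m\ge16,\qquad 0<\varepsilon\le1/16,\qquad 0<\delta\le1/16,$$
and we write
$$L=\log(1/\delta),\qquad \ell=\log(1/\varepsilon),\qquad G=\sqrt{mL\ell/\varepsilon}.$$
Thus $\Gamma=\min\{mL,\;m+L/\varepsilon+G\}$. Constants in asymptotic notation are absolute unless we say otherwise.

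### 2.2. Amplifiers

**Definition 2.2.** An *amplifier* for $(D,m,\varepsilon,\delta)$ is an algorithm that may draw examples of an unknown target $c$, draw unlabeled points from $D$, flip coins, and call a subroutine $A$ on labeled sequences of length $m$. Whenever $A$ is an $(\varepsilon,1/3)$-learner under $D$ for some class containing $c$, the amplifier must output a hypothesis of error at most $4\varepsilon$ with probability at least $1-\delta$. Its numbers of examples and calls are measured in the worst case over all runs and all subroutines.

An amplifier is a black-box procedure: it is told nothing about the class except through $A$. We place no limit on its other computation. The HKLW procedure is an amplifier with $O(mL+L/\varepsilon)$ examples and $O(L)$ calls.

## 3. THE SAMPLE COST OF CONFIDENCE

We state the main theorem first and then prove the lemmas on which it rests. Running time is not restricted in this section.

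**Theorem 3.1.**

(a) *If $C$ has an $(\varepsilon,1/3)$-learner by $H$ under $D$ with $m$ examples, then it has a $(4\varepsilon,\delta)$-learner by $H$ under $D$ with $O(\Gamma(m,\varepsilon,\delta))$ examples.*

(b) *For every $m,\varepsilon,\delta$ there is a class on a Boolean cube such that, under the uniform distribution, the class is identified by $m$ examples, but every $(\varepsilon,\delta)$-learner for it, by any hypothesis space, needs $\Omega(\Gamma(m,\varepsilon,\delta))$ examples.*

Multiplying $\varepsilon$ by a constant, within the allowed range, changes $\Gamma$ by at most a constant factor. Hence (a) cannot be improved by replacing $4\varepsilon$ with a larger fixed multiple of $\varepsilon$.

*Proof of Theorem 3.1.* Part (b) is Lemma 3.7. For (a), Lemma 3.5 gives the bound $O(mL)$. Put
$$q=\max\Big\{\frac1\varepsilon,\ \sqrt{\frac{m\ell}{\varepsilon L}}\Big\},$$
so that $qL\le L/\varepsilon+G$. If $q>m$, then $\Gamma=mL$ and we are done. Otherwise Lemma 3.4 gives the bound
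$$O\Big(m+qL+\frac L\varepsilon+\frac{m\log q}{q\varepsilon}\Big).$$
If $q\le\varepsilon^{-2}$, the last term is at most $2m\ell/(q\varepsilon)\le2G$. If $q>\varepsilon^{-2}$, it is at most $m(\log q)/\sqrt q=O(m)$. In both cases the total is $O(m+L/\varepsilon+G)$. ■

We use the following standard bounds, along with the inequality $1-x\ge4^{-x}$ for $0\le x\le1/2$.

**Lemma 3.1** (Chernoff and Hoeffding Bounds). *Let $Z$ be a sum of $N$ independent $\{0,1\}$-valued variables.*

1. *If $\mathbf EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.*
2. *If $\mathbf EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.*
3. *For $t\ge0$, $\Pr[Z\le\mathbf EZ-tN]\le e^{-2t^2N}$.*

Fix $K=2^{14}$ and a real number $q\ge4$, and put $r=\log q\ge2$. A *row* is a sequence $x=(x_1,\dots,x_K)$ of independent points from $D$. Let $Q_x$ be the distribution that chooses a uniformly random entry of the row with probability $1-1/q$, and a fresh point from $D$ with probability $1/q$. A *table* $\mathbf x$ consists of $m$ independent rows. Let $Q_{\mathbf x}$ be the product of their distributions, which is a distribution on $X^m$.

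**Lemma 3.2.** *Let $u:X\to(0,\infty)$ be bounded above and bounded away from zero. Put $N(x)=(\int u^r\,dQ_x)^{1/r}$. Then*
$$\mathbf E_x\,N(x)^{-2}\le\Big(\int u\,dD\Big)^{-2}.$$

*Proof.* By scaling, assume $\int u\,dD=1$. Jensen's inequality gives $N^r\ge q^{-1}\int u^r\,dD\ge q^{-1}$, so $N\ge1/2$. Define
$$v=\min(u,4),\qquad \tau=\int(u-v)\,dD,\qquad \sigma^2=\mathrm{Var}_D(v),\qquad W(x)=\int v^2\,dQ_x+2\tau .$$
Note that $\sigma^2\le\int v^2\,dD\le4$.

We first claim that $N^2\ge\min(4,W)$. Suppose $N<2$. Convexity gives
$$u^r\ge v^r+r4^{r-1}(u-v),\qquad t^r\ge1+\tfrac r2(t^2-1)\quad(t\ge0).$$
Also $\int(u-v)\,dQ_x\ge\tau/q$. Therefore
$$1=\int(u/N)^r\,dQ_x\ \ge\ 1+\frac r2\Big(N^{-2}\!\int v^2\,dQ_x-1\Big)+\frac{r4^{r-1}\tau}{qN^r}.$$
Rearranging, and using $N^{2-r}\ge2^{2-r}$ and $q=2^r$, we get
$$N^2\ge\int v^2\,dQ_x+\frac{2\cdot4^{r-1}N^{2-r}\tau}{q}\ge W .$$
This proves the claim.

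It follows that $N^{-2}\le\omega(W)$, where $\omega(w)=1/\max(1/4,\min(4,w))$. The function $\omega$ is nonincreasing, and for every real $w$,
$$\omega(w)\le1-(w-1)+4(w-1)^2. \tag{1}$$
On $[1/4,4]$ this follows from the identity $1/w=1-(w-1)+(w-1)^2/w$. For $w$ outside that interval the right side of (1) is at least $4$.

Next we estimate the moments of $W$. Since $\int v\,dD=1-\tau$,
$$\mathbf EW=\sigma^2+(1-\tau)^2+2\tau\ge1+\sigma^2 .$$
Squaring is $8$-Lipschitz on $[0,4]$, so $\mathrm{Var}_D(v^2)\le64\sigma^2$. Hence $\mathrm{Var}\,W\le64\sigma^2/K$.

Put $\eta=\sigma^2/32\le1/8$ and $W'=W-\mathbf EW+1+\eta$. Then $W'\le W$, and (1) gives
$$\mathbf EN^{-2}\le\mathbf E\,\omega(W')\le1-\eta+4\eta^2+4\,\mathrm{Var}\,W\le1-\frac{\sigma^2}{64}+\frac{256\sigma^2}{K}=1.\qquad■$$

**Lemma 3.3.** *Let $f:X^m\to[0,1]$ have mean $\mu>0$ under $D^m$. For every $s\ge0$, a random table satisfies*
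$$\Pr\Big[\int f\,dQ_{\mathbf x}<q^{-s}\Big]\le4^{-s}\mu^{-2}.$$

*Proof.* For a positive random variable $Z$, write $\langle Z\rangle=(\mathbf EZ^{-2})^{-1/2}$. Minkowski's inequality for negative exponents (Hardy *et al.*, 1952) states that
$$\Big\langle\int Z_y\,dD(y)\Big\rangle\ge\int\langle Z_y\rangle\,dD(y).$$
For a positive function $u$ on $X^m$, bounded above and away from zero, let $N_u(\mathbf x)=(\int u^r\,dQ_{\mathbf x})^{1/r}$. We prove by induction on the number of rows that
$$\langle N_u\rangle\ge\int u\,dD^m. \tag{2}$$

For one row this is Lemma 3.2. In general, write $\mathbf x=(\mathbf x',x)$, where $x$ is the last row, and put $Z_y=N_{u(\cdot,y)}(\mathbf x')$. Then
$$N_u(\mathbf x)=\Big(\int Z_y^r\,dQ_x(y)\Big)^{1/r}.$$
Apply Lemma 3.2 with $\mathbf x'$ fixed, then Minkowski's inequality, and then the induction hypothesis. This gives
$$\langle N_u\rangle\ge\Big\langle\int Z_y\,dD(y)\Big\rangle\ge\int\langle Z_y\rangle\,dD(y)\ge\int u\,dD^m,$$
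which is (2).

Now take $u=(f+\theta)^{1/r}$ and let $\theta$ decrease to zero. Since $f^{1/r}\ge f$, monotone convergence yields
$$\mathbf E\Big(\int f\,dQ_{\mathbf x}\Big)^{-2/r}\le\mu^{-2}.$$
The lemma follows from Markov's inequality, because $(q^{-s})^{-2/r}=4^s$. ■

**Algorithm AMPLIFY$(q)$.** The parameter satisfies $4\le q\le m$.

1. Draw $J=\lceil qL/m\rceil$ independent tables of labeled examples.
2. For each table make $R=\lceil2Lq^{3m/q}\rceil$ independent *trials*. A trial builds a labeled sequence of length $m$ and calls $A$ on it. The positions are filled independently. With probability $(q-1)/(q+1)$, position $i$ receives a random entry of row $i$ with its label. Otherwise it receives a fresh point from $D$ with a label chosen by a fair coin.
3. Let $T=JR$. Draw $v=\lceil(3/\varepsilon)\ln(2T/\delta)\rceil$ new examples. Of the $T$ hypotheses obtained, output one that makes the fewest mistakes on these examples.

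**Lemma 3.4.** *AMPLIFY$(q)$ is an amplifier, and its output is one of the hypotheses returned by $A$. It makes $O(L^2q^{3m/q})$ calls and draws*
$$O\Big(m+qL+\frac L\varepsilon+\frac{m\log q}{q\varepsilon}\Big)$$
*examples.*

*Proof.* Since $q\le m$, we have $J\le\lceil L\rceil$. The number of examples is $JKm+v$. The resource bounds follow.

Fix the target $c$. For $y\in X^m$, let $f(y)$ be the probability that $A$, given $y$ labeled by $c$, returns a hypothesis of error at most $\varepsilon$. The mean of $f$ is at least $2/3$. Call a table *good* if
$$\int f\,dQ_{\mathbf x}\ge q^{-1-m/q}.$$
By Lemma 3.3, a table fails to be good with probability at most $4^{-m/q}$. So the probability that no table is good is at most $4^{-Jm/q}\le\delta^2$.

Consider one position of a trial. It receives an entry of its row with probability $(q-1)/(q+1)$, and a correctly labeled fresh point with probability $1/(q+1)$. Thus it is correctly labeled with probability $q/(q+1)$, and given this, its point has distribution $Q_x$ for that row. A trial on a good table therefore yields error at most $\varepsilon$ with probability at least
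$$(1+1/q)^{-m}q^{-1-m/q}\ge e^{-m/q}q^{-2m/q}\ge q^{-3m/q}.$$
All $R$ trials on a good table fail with probability at most $e^{-2L}\le\delta^2$.

Finally, apply Lemma 3.1 to step 3. A hypothesis of error at most $\varepsilon$ makes at least $2\varepsilon v$ mistakes with probability at most $e^{-\varepsilon v/3}$. A hypothesis of error above $4\varepsilon$ makes at most $2\varepsilon v$ mistakes with probability at most $e^{-\varepsilon v/2}$. The probability that either happens to any of the $T$ hypotheses is at most $\delta/2$. The total probability of failure is at most $2\delta^2+\delta/2\le\delta$. ■

When $m$ is small, the test of step 3 is too expensive. Knowledge of $D$ allows the usual majority argument to replace it.

**Lemma 3.5.** *Under the hypothesis of Theorem 3.1(a), there is a $(3\varepsilon,\delta)$-learner for $C$ by $H$ under $D$ with $O(mL)$ examples.*

*Proof.* Run the given learner on $\lceil18\ln(1/\delta)\rceil$ independent samples. By Lemma 3.1, with probability at least $1-\delta$ more than half of the outputs have error at most $\varepsilon$. In that event, some output is within $D$-distance $2\varepsilon$ of more than half of the outputs. Any output with this property is within $2\varepsilon$ of one whose error is at most $\varepsilon$. Return such an output. ■

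We turn to the lower bound. Let $q\ge2$ and $1/\alpha\ge2$ be powers of two, and let $k\ge1$ be an integer. An instance is a triple
$$(t,a,y)\in\{0,1\}^{\log(1/\alpha)}\times\mathbf F_q^k\times\mathbf F_q ,$$
with field elements written in binary, and the distribution is uniform. The class $C(q,k,\alpha)$ has one concept $c_w$ for each $w\in\mathbf F_q^k$.

- If $t=0$, the label is the inner product modulo $2$ of the bit strings of $a$ and $w$.
- If $t\ne0$, the label is $1$ exactly when $y=\sum_i a_iw_i$ in $\mathbf F_q$.

The first region has measure $\alpha$ and keeps the concepts far apart. In the second region, each positive example supplies a linear equation over $\mathbf F_q$.

**Lemma 3.6.** *The class $C(q,k,\alpha)$ is identified by $12kq$ examples. If $\alpha>4\varepsilon$, then every algorithm with $M$ examples has a target in this class on which its error exceeds $\varepsilon$ with probability at least*
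$$4^{-M/q}-e^{\alpha M}q^{-k}.$$

*Proof.* Collect the equations supplied by the positive examples with $t\ne0$. While their rank is $i<k$, the next example raises the rank with probability
$$(1-\alpha)q^{-1}(1-q^{i-k})\ge1/(4q).$$
The expected number of examples needed to determine $w$ is thus at most $4kq$. Markov's inequality proves the first assertion.

For the second, fix the coins of the algorithm and the $M$ unlabeled instances. Let $Z$ be the number of these instances with $t=0$. Let $V$ be the set of $w$ for which all the remaining instances are negative.

As $w$ ranges over $V$, the algorithm sees at most $2^Z$ different labeled samples. Two distinct concepts differ on a set of measure at least $\alpha/2>2\varepsilon$, so a hypothesis is within $\varepsilon$ of at most one concept. The algorithm therefore fails on at least $|V|-2^Z$ targets.

Averaging over the instances gives
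$$\mathbf E|V|\ge q^k(1-1/q)^M\ge q^k4^{-M/q},\qquad \mathbf E\,2^Z=(1+\alpha)^M\le e^{\alpha M}.$$
Dividing by the number $q^k$ of targets completes the proof. ■

**Lemma 3.7.** *Theorem 3.1(b) holds.*

*Proof.* Put $M_1=\min(mL,L/\varepsilon)$ and $M_2=\min(mL,G)$. Then $\Gamma\le m+M_1+M_2$. It suffices to give, for each of the three terms, a class that is identified by $m$ examples and requires a constant fraction of that term.

*Case 1: the term $m$.* Take the parity functions on $k=\lfloor m/6\rfloor$ bits. Until the rank is full, each example raises it with probability at least $1/2$. So $6k$ examples identify the class. With $M<k$ examples, the algorithm sees at most $2^{k-1}$ labelings of given instances. Distinct parities are at distance $1/2$, so it fails on some target with probability at least $1/2$.

*Case 2: the term $M_1$.* Let $b=2\max(1/m,\varepsilon)$, and choose $\alpha\in(b,2b]$ with $1/\alpha$ a power of two. Take two concepts: the empty set and a subcube of measure $\alpha$. A sample of size $m$ misses the subcube with probability at most $e^{-2}$, so $m$ examples identify the class.

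A sample of size $M<(L-1)/(2\alpha)$ misses the subcube with probability at least $4^{-\alpha M}>2\delta$. The algorithm then sees the same labels for both targets, and no hypothesis is within $\varepsilon$ of both. So it fails on one of them with probability greater than $\delta$. Finally, $(L-1)/(2\alpha)=\Omega(M_1)$.

*Case 3: the term $M_2$.* If $M_2<24L/\varepsilon$, then $M_2\le24M_1$ and Case 2 applies. Otherwise choose powers of two $q$ and $1/\alpha$ with
$$\frac{M_2}{24L}<q\le\frac{M_2}{12L},\qquad 4\varepsilon<\alpha\le8\varepsilon .$$
Then $1/\varepsilon<q\le m/12$. Put $k=\lfloor m/(12q)\rfloor\ge1$. By Lemma 3.6, $m$ examples identify $C(q,k,\alpha)$.

We have $k\ge m/(24q)\ge mL/(2M_2)$, and hence
$$k\log q\ge\frac{mL\ell}{2M_2}=\frac{\varepsilon G^2}{2M_2}\ge\frac{\varepsilon M_2}{2}.$$
Suppose $M\le M_2/100$. Then $2M/q\le L/2$, so $4^{-M/q}\ge\sqrt\delta$. Also
$$\log\big(e^{\alpha M}q^{-k}\big)\le0.12\,\varepsilon M_2-0.5\,\varepsilon M_2\le-L .$$
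By Lemma 3.6, the probability of failure on some target is at least $\sqrt\delta-\delta>\delta$. ■

## 4. CONFIDENCE AND RUNNING TIME

The number of calls made by AMPLIFY$(q)$ is exponential in $(m/q)\log q$. We now show that this is the correct order for the exponent, and then that a similar obstacle exists for algorithms that are not black-box.

**Lemma 4.1.** *Let $\varepsilon=1/32$, let $q\ge2$ be real, and let $k\ge1$ be an integer with $24kq\le m$. Suppose $2^n\ge mL$. An amplifier for the uniform distribution on $\{0,1\}^n$ that draws at most $qL/8$ examples must make at least $q^k/4$ calls.*

*Proof.* Split the cube into halves $X_0$ and $X_1$. Choose $c$ at random, including each point independently, with probability $1/q$ in $X_0$ and probability $1/2$ in $X_1$. Call $c$ *typical* if $|c\cap X_0|\ge2^n/(4q)$. By Lemma 3.1, $c$ is atypical with probability at most $e^{-2^n/(16q)}\le\delta$.

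Define a subroutine $A_c$ as follows. It returns $c$ if its input contains at least $k$ distinct points of $X_0$ labeled $1$, all of which lie in $c$. Otherwise it returns $\emptyset$.

Suppose $c$ is typical. Since $2^n\ge8kq$, each example is a new point of $c\cap X_0$ with probability at least $1/(8q)$, until $k$ such points have appeared. By Markov's inequality, $A_c$ is a $(0,1/3)$-learner for $\{c\}$ with $m$ examples.

Now suppose the amplifier draws at most $M\le qL/8$ examples and makes at most $T<q^k/4$ calls. Draw its $M$ examples in advance. Let $E$ be the event that none of them lies in $c\cap X_0$. Over the choice of $c$ and the examples,
$$\Pr[E]\ge(1-1/q)^M\ge\delta^{1/4}\ge8\delta .$$

Fix a labeled sample in $E$, together with the amplifier's coins and unlabeled points. The labels of all points outside the sample remain independent. Consider the run in which every call is answered by $\emptyset$. Its calls and its output $h$ are now fixed.

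For $A_c$ to answer one of these calls differently, $k$ specified points of $X_0$ must all lie in $c$. This has probability at most $q^{-k}$, and probability zero if one of the points is in the sample. So the actual run differs from this run with probability less than $1/4$.

At least $(3/8)2^n$ points of $X_1$ lie outside the sample, and $h$ is wrong on each of them independently with probability $1/2$. To have error at most $1/8$, it must be wrong on at most a third of them. By Lemma 3.1 this has probability at most $e^{-2^n/48}<1/4$, since $2^n\ge mL\ge192$.

Thus, given $E$, the amplifier fails with probability at least $1/2$. The probability that $c$ is typical and the amplifier fails is at least $4\delta-\delta$. Hence it fails with probability greater than $\delta$ on some typical $c$, which is a contradiction. ■

**Theorem 4.1.** *Let $\varepsilon=1/32$, and let $D$ be uniform on $\{0,1\}^n$ with $2^n\ge mL$.*

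(a) *For $4\le q\le m/24$, there is an amplifier with $O(m+qL)$ examples and $O(L^2q^{3m/q})$ calls. Every amplifier with at most $qL/8$ examples makes at least $q^{\lfloor m/(24q)\rfloor}/4$ calls.*

(b) *Let $a\ge1$, and let $m$ be sufficiently large in terms of $a$. Every amplifier with at most $m^a$ calls needs $\Omega(mL/a)$ examples.*

*Proof.* Part (a) follows from Lemmas 3.4 and 4.1. For (b), take $k=\lceil2a\rceil+1$ and $q=m/(24k)$. For large $m$ we have $q\ge\sqrt m$, and so $q^k/4>m^a$. By Lemma 4.1, the amplifier draws more than $qL/8=mL/(192k)$ examples. ■

When $n$ and $L$ are polynomial in $m$, a polynomial-time amplifier makes $m^{O(1)}$ calls. In this range and at constant accuracy, no such amplifier improves on the sample size of the HKLW procedure by more than a constant factor. Taking $q=m/k$ in (a) shows that, for large $m$ and $L$, any prescribed constant factor can be saved in polynomial time.

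To go beyond black-box procedures we use a cryptographic assumption.

**Definition 4.1.** A *pseudorandom function family with key length $\kappa(n)$* is a polynomial-time computable family $F_w:\{0,1\}^n\to\{0,1\}$, indexed by $w\in\{0,1\}^{\kappa(n)}$, with the following property. No probabilistic oracle algorithm running in time polynomial in $n$ distinguishes $F_w$, for uniform $w$, from a uniformly random function with non-negligible advantage.

If one-way functions exist, then such families exist with $\kappa(n)=\lceil n^\beta\rceil$ for every fixed $0<\beta<1$ (Goldreich *et al.*, 1986; Håstad *et al.*, 1999). As in Decatur *et al.* (1999), we write the key of such a function in a rare part of the domain.

**Theorem 4.2.** *Suppose there is a pseudorandom function family with key length $\kappa=\kappa(n)$, where $\kappa\le n/2$ for large $n$. Then there is a polynomially evaluatable class on $\{0,1\}^n$ with the following properties under the uniform distribution, for all large $n$.*

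(a) *The class is identified in polynomial time by $m=\Theta(\kappa n)$ examples.*

(b) *For $\delta=2^{-n}$, every $(1/8,\delta)$-learner that runs in time polynomial in $n$ and outputs polynomially evaluatable hypotheses needs $\Omega(mL/\kappa)$ examples.*

*In particular, if one-way functions exist, then for every $0<\beta<1$ there is such a class with $m=\Theta(n^{1+\beta})$ for which the bound in (b) is $\Omega(mL^{1-\beta})$.*

*Proof.* Let $q$ be the least power of two with $q\ge n$. Call a point a *key point* if its first $\log q$ bits are zero. The concept $c_w$ labels a key point by the inner product modulo $2$ of $w$ with the last $\kappa$ bits of the point. It labels every other point $x$ by $F_w(x)$.

Until the resulting linear equations have full rank, each example raises the rank with probability at least $1/(2q)$. So Gaussian elimination identifies the class from $m=6\kappa q$ examples. This proves (a).

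Suppose that, for infinitely many $n$, a learner as in (b) uses at most $M=\lfloor qL/8\rfloor$ examples. A sample of size $M$ contains no key point with probability at least $4^{-M/q}\ge8\delta$. Conditioned on this event, the learner therefore succeeds with probability at least $7/8$, for every $w$. Under the same conditioning, its examples are independent uniform non-key points labeled by $F_w$.

A distinguisher can generate such examples with its oracle, up to negligible sampling error. It runs the learner on them within the learner's time and sample bounds, and compares the hypothesis with the oracle at a fresh non-key point. If the oracle is $F_w$, they agree with probability at least $(7/8)(5/6)-o(1)>2/3$. If the oracle is a random function, they agree with probability at most $1/2+o(1)$. This contradicts pseudorandomness.

Hence more than $qL/8=mL/(48\kappa)$ examples are needed. The last assertion follows because $L=n$. ■

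## 5. CONFIDENCE IN THE DISTRIBUTION-FREE MODEL

A distribution-free learner must also succeed on the empirical distribution of an unlucky sample, so that sample needs no repair. The proof below combines the resampling device of Pitt and Valiant (1988) with the independence argument for sample compression of Littlestone and Warmuth (1986).

**Lemma 5.1.** *Suppose $A$ is an $(\varepsilon,1/3)$-learner for $C$ by $H$ with $m$ examples under every distribution. Then there is a single $(4\varepsilon,\delta)$-learner for $C$ by $H$ under every distribution that uses $O(m+L/\varepsilon)$ examples and $\lceil L\rceil$ calls to $A$.*

*Proof.* Let $R=\lceil L\rceil$. Draw a sample $S$ of size
$$M=\max\{2m,\ \lceil(4/\varepsilon)\ln(2R/\delta)\rceil\}.$$
In each of $R$ trials, choose $m$ positions of $S$ uniformly with replacement and run $A$ on the corresponding examples. Output a hypothesis with the fewest mistakes on $S$.

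For every fixed $S$, a trial gives at most $\varepsilon M$ mistakes with probability at least $2/3$. All trials fail to do so with probability at most $3^{-R}\le\delta/2$.

Now consider one trial, and condition on its positions, the examples in those positions, and the coins of $A$. At least $M/2$ other examples are independent of its hypothesis. If that hypothesis has error above $4\varepsilon$, Lemma 3.1 shows that it makes at most $\varepsilon M$ mistakes with probability at most $e^{-\varepsilon M/4}\le\delta/(2R)$. A union bound over the trials finishes the proof. ■

**Theorem 5.1.** *Consider the number of examples needed to pass from an $(\varepsilon,1/3)$-learner with $m$ examples to a $(4\varepsilon,\delta)$-learner, with no limit on running time.*

(a) *In the distribution-free model it is $O(m+L/\varepsilon)$.*

(b) *Under a fixed distribution it is $O\big((m+L/\varepsilon)\sqrt{\log(1/\varepsilon)}\big)$, and it is $O(m)$ when $m\ge L\log(1/\varepsilon)/\varepsilon$.*

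(c) *If $\varepsilon\le1/64$, $L\ge\sqrt{\log(1/\varepsilon)}$, and $m=\lceil L/\varepsilon\rceil$, then for some class under the uniform distribution it is $\Omega\big((m+L/\varepsilon)\sqrt{\log(1/\varepsilon)}\big)$.*

*Proof.* Part (a) is Lemma 5.1. Part (b) follows from Theorem 3.1(a), because $G\le\sqrt\ell\,(m+L/\varepsilon)/2$, and because $G\le m$ when $m\ge L\ell/\varepsilon$. In (c), both $mL$ and $G$ are $\Omega(m\sqrt\ell)$. The assertion follows from Theorem 3.1(b), applied with $4\varepsilon$ in place of $\varepsilon$. ■

## REFERENCES

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023), Optimal PAC bounds without uniform convergence, *in* "Proceedings, 64th IEEE Symposium on Foundations of Computer Science."

Benedek, G., and Itai, A. (1991), Learnability with respect to fixed distributions, *Theoret. Comput. Sci.* **86**, 377–389.

Borell, C. (1982), Positivity improving operators and hypercontractivity, *Math. Z.* **180**, 225–234.

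Bshouty, N. H., Li, Y., and Long, P. M. (2009), Using the doubling dimension to analyze the generalization of learning algorithms, *J. Comput. System Sci.* **75**, 323–335.

Decatur, S., Goldreich, O., and Ron, D. (1999), Computational sample complexity, *SIAM J. Comput.* **29**, 854–879.

Dughmi, S., Kalayci, Y., and York, G. (2025), Is transductive learning equivalent to PAC learning?, *in* "Proceedings, 36th International Conference on Algorithmic Learning Theory."

Goldreich, O., Goldwasser, S., and Micali, S. (1986), How to construct random functions, *J. Assoc. Comput. Mach.* **33**, 792–807.

Hanneke, S. (2016), The optimal sample complexity of PAC learning, *J. Mach. Learn. Res.* **17** (38), 1–15.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952), "Inequalities," 2nd ed., Cambridge Univ. Press.

Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999), A pseudorandom generator from any one-way function, *SIAM J. Comput.* **28**, 1364–1396.

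Haussler, D., Kearns, M., Littlestone, N., and Warmuth, M. K. (1991), Equivalence of models for polynomial learnability, *Inform. and Comput.* **95**, 129–161.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022), Realizable learning is all you need, *in* "Proceedings, 35th Conference on Learning Theory."

Littlestone, N., and Warmuth, M. K. (1986), Relating data compression and learnability, manuscript, University of California at Santa Cruz.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013), On reverse hypercontractivity, *Geom. Funct. Anal.* **23**, 1062–1097.

Pitt, L., and Valiant, L. G. (1988), Computational limitations on learning from examples, *J. Assoc. Comput. Mach.* **35**, 965–984.

Talagrand, M. (1995), Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* **81**, 73–205.

Valiant, L. G. (1984), A theory of the learnable, *Comm. ACM* **27**, 1134–1142.
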